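# When Is All Variance Reduction Doubly Robust? A Sharp Training-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard variance reduction methods for A/B-tests were recently shown to be instances of Doubly Robust (DR) estimation. We determine how far this unification extends. Given *any* unbiased estimator that uses $N$ logs and has worst-case variance $O(1/N)$, how many training logs does a reward model need for DR to match it in every environment?

For bounded importance weights and binary rewards, the threshold is
$$N\cdot\min\{K,\ \sqrt N,\ 1/\eta\},$$
where $K$ is the number of actions and $\eta$ is a lower bound on the probability of a zero reward. Well above the threshold, one learner makes DR match the given estimator in all environments, with leading constant one. Well below it, provided the minimum grows, an exactly unbiased estimator can remove almost all variance whilst DR removes almost none, even with cross-fitting. The required training size is thus linear in $N$ for a two-arm test, and reaches $N^{3/2}$ for large action spaces.

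## 1 Introduction & Motivation

Online experiments and Off-Policy Evaluation (OPE) both depend on variance reduction to detect small effects. Jeunen [7] showed that their usual tools coincide. Difference-in-Means is Inverse Propensity Scoring (IPS) with an optimal baseline, and regression adjustments such as CUPED [1] and ML-RATE [4] are DR estimators [2] with an action-agnostic reward model. That work proposes action-aware models as the next step, and related methods exploit the actions logged within an A/B-test [8, 17].

Given the importance weights, DR reduces variance by predicting rewards. An estimator of an entirely different form might succeed where rewards cannot be predicted. We measure this possibility by the amount of training data that DR needs to catch up, and obtain two matching results:

1. **A lower bound for every unbiased estimator.** With $\kappa=\min\{K,\sqrt N,1/\eta\}$, an estimator with worst-case variance $O(1/N)$ cannot improve to first order on DR with a suitable model trained on $M\gg N\kappa$ logs (Theorem 1). The bound is non-asymptotic and does not depend on the number of contexts. It assumes no model class.
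2. **Variance reduction without prediction.** When $M+N\ll N\kappa$, there is an A/B-test in which an unbiased estimator beats DR by an unbounded factor, however the reward model is learnt from the other logs (Theorem 2). Its worst-case variance is asymptotically that of Difference-in-Means.

It is well known that good predictions reduce variance [20]. In the other direction, regular asymptotically linear estimators have DR-type influence functions [16]. That statement concerns a fixed environment and does not say how much data is needed to learn the reward model. Robins and Ritov [15] showed why this matters when rewards are unstructured.

The closest earlier work is by Spiess [19] and by Mou, Wainwright and Bartlett [12]. Spiess represents every unbiased estimator for a two-arm experiment as a sample-splitting adjustment, and relates the best choice to a prediction problem. The adjustments in such a representation need not be bounded or accurate. Mou et al. prove instance-dependent bounds for a given function class, up to constant factors, and Ma et al. [10] give worst-case rates for multi-armed bandits. With bounded weights, variance reduction is typically itself a constant factor, so our comparison needs the constant one. To our knowledge, both sides of the threshold are new.

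Our proofs borrow completeness [5], the Hoeffding decomposition [6], an orthogonality argument in the style of Godambe and Joshi [3], and the entropy-telescoping device known as pinning or correlation rounding [11, 14]. The example draws on the idea that a noise level can be estimated from too little data to learn a predictor [9].

## 2 Methodology, Background & Notation

### 2.1 Off-Policy Estimation

Contexts $x$ lie in a finite set of arbitrary size, and there are at most $K$ actions $a$. Rewards $y$ lie in a set of $q\ge2$ values in $[0,1]$ that includes $0$. The policies $\pi,\pi'$ and the logging policy $\pi_0>0$ are known, with
$$w(x,a)=\frac{\pi(a|x)-\pi'(a|x)}{\pi_0(a|x)},\qquad |w|\le W.$$

An *environment* is an arbitrary choice of context and reward distributions. We identify it with the law $P$ of a log $o=(x,a,y)$, and write $P\phi$ for the expectation of $\phi(o)$. The estimand is the difference in policy values, $\Delta=\Delta(P)=P[wy]\in[-1,1]$. Let $\mathcal P_\eta$ contain the environments with $P(y=0\mid x,a)\ge\eta$ throughout, so that $\mathcal P_0$ contains all environments. We read $1/0$ as $\infty$.

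An estimator $T$ uses $N\ge2$ independent logs. It is *unbiased* if $\mathbb E_PT=\Delta(P)$ in every environment.

**The Doubly Robust estimator.** Call $g(x,a)$ *centred* if $\sum_a\pi_0(a|x)g(x,a)=0$ for all $x$. For a reward model $f(x,a)\in[0,1]$, define
$$\tau_f(x)=\sum_a(\pi-\pi')(a|x)f(x,a),\qquad g_f=wf-\tau_f,\qquad s_f=wy-g_f.$$
The function $g_f$ is centred, so $Ps_f=\Delta(P)$. The DR estimator averages $s_f=w(y-f)+\tau_f$ over the $N$ logs. Its variance is $v_P(f)/N$, where $v_P(f)=\mathrm{Var}_P(s_f)$.

Let $\mu$ be the true mean reward. Then $s_\mu$ is uncorrelated with every centred function, so for centred $g$,
$$\mathrm{Var}_P(wy-g)=v_P(\mu)+P(g-g_\mu)^2. \tag{1}$$

**Learners.** A *learner* $\hat f$ maps a history of $M$ further logs from $P$ to a reward model. DR with this model has variance $\mathbb E_Pv_P(\hat f)/N$. By (1), the history helps only through the accuracy of the predictions.

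### 2.2 Online Controlled Experiments

As in [7], an A/B-test with allocation $p$ is the case $K=2$, where the action is the assigned policy and $w\in\{1/p,-1/(1-p)\}$. Substitution gives the familiar identity (cf. [13, 21])
$$s_f=w\,(y-\tilde f(x)),\qquad \tilde f(x)=(1-p)f(x,\pi)+pf(x,\pi').$$
Every DR estimator is then an action-agnostic regression adjustment. Larger values of $K$ arise when the action is the content that the policy selected.

## 3 Matching Every Unbiased Estimator

**Theorem 1.** *Let $T$ be unbiased. Each statement below holds for some learner $\hat f$ that may depend on $T$, $M$ and the policies, but not on $P$.*

*(i) For every environment $P$,*
$$N\,\mathrm{Var}_P(T)\ \ge\ \mathbb E_Pv_P(\hat f)-\frac{2W^2KN\ln q}{M}.$$

*(ii) Suppose that $N\,\mathrm{Var}_P(T)\le C$ in every environment. Then, for a constant $c$ depending only on $W$ and $C$, every $P$ satisfies*
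$$N\,\mathrm{Var}_P(T)\ \ge\ \mathbb E_Pv_P(\hat f)-c\left(\frac{N^{3/2}\ln q}{M}\right)^{2/11}.$$

*(iii) If $0<\eta\le1$ and $M\ge2N/\eta$, then every $P\in\mathcal P_\eta$ satisfies*
$$N\,\mathrm{Var}_P(T)\ \ge\ \mathbb E_Pv_P(\hat f).$$

For a balanced A/B-test with binary rewards, part (i) says that action-agnostic regression adjustment comes within $12/M$ of the variance of any given unbiased estimator. If no click probability exceeds one half, part (iii) says that $4N$ training logs suffice with no loss, for any number of actions.

### 3.1 What Unbiasedness Implies

Averaging $T$ over internal randomness and over permutations of the logs preserves its mean and cannot increase its variance. We therefore take $T$ to be deterministic and symmetric.

A *record* $r=(x,(y(a))_a)$ lists a context and a reward for every action. It produces a log by drawing $a\sim\pi_0(\cdot|x)$ and revealing $y(a)$. Under $P$, we draw the rewards in a record independently given $x$. Put $\tau(r)=\sum_a(\pi-\pi')(a|x)y(a)$.

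**Lemma 1.** *For all records $r_2,\dots,r_N$, there is a centred function $g$, depending on these records, such that every log $o=(x,a,y)$ satisfies*
$$N\,\mathbb E\big[T(o,o_2,\dots,o_N)\mid r_2,\dots,r_N\big]=wy-g(x,a)+\sum_{j=2}^N\tau(r_j).$$
*The expectation is over the actions $a_2,\dots,a_N$.*

*Proof.* The function $\Phi=N\,\mathbb E[T\mid r_1,\dots,r_N]-\sum_i\tau(r_i)$ is symmetric. Every distribution on records induces an environment, so $\Phi$ has mean zero under i.i.d. sampling from any such distribution. This mean is a homogeneous polynomial in the record probabilities, whose coefficients are positive multiples of the values of $\Phi$. Hence $\Phi\equiv0$.

Fix $x$ and $r_2,\dots,r_N$. Let $t(a,y)$ be the left-hand side of the lemma minus $wy+\sum_{j\ge2}\tau(r_j)$. Then $\sum_a\pi_0(a|x)\,t(a,y(a))=0$ for every reward vector. Varying one coordinate shows that $t(a,y)$ does not depend on $y$. Take $g=-t$. ∎

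### 3.2 Reduction to Bayesian Learning Curves

Learners form a compact convex subset of a Euclidean space, on which $\hat f\mapsto\mathbb E_Pv_P(\hat f)$ is convex and continuous. To prove (i) or (ii), it suffices to find, for every finitely supported prior on $P$, a learner that satisfies the bound on average. Indeed, the minimax theorem for continuous convex–concave functions on compact convex sets [18] then gives one learner for any finite set of environments. Compactness gives one for all of them.

Fix such a prior. In Sections 3.2–3.4, $\mathbb E$ includes the draw of $P$, and $V=N\,\mathbb E\,\mathrm{Var}_P(T)$.

Let $G$ be data that are independent of a fresh log $o=(x,a,y)$ given $P$. Define
$$f_G(x,a)=\mathbb E[y\mid x,a,G],\qquad S_G=s_{f_G}(o)-\Delta,\qquad L(G)=\mathbb ES_G^2=\mathbb E\,v_P(f_G).$$
Note that $\mathbb E[S_G\mid P,G]=0$. Let $H_G\in[0,\ln q]$ be the conditional entropy of $y$ given $(x,a,G)$.

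**Lemma 2.** *If $g$ is centred and determined by $G$, then $\mathbb E[g(x,a)S_G]=0$. If $G'$ includes $G$, then*
$$L(G)-L(G')=\mathbb E(S_G-S_{G'})^2\le\tfrac12W^2(H_G-H_{G'}).$$

*Proof.* The definition of $f_G$ gives $\mathbb E[g\,w(y-f_G)]=0$. Centring gives $\mathbb E[g\,(\tau_{f_G}(x)-\Delta)]=0$. This proves the first claim.

The difference $S_G-S_{G'}=g_{f_{G'}}-g_{f_G}$ is centred and determined by $G'$, so it is orthogonal to $S_{G'}$. This gives the equality. Its second moment is at most $W^2\,\mathbb E(f_{G'}-f_G)^2$. Means of $[0,1]$-valued variables differ by at most their total variation distance, so Pinsker's inequality finishes the proof. ∎

Write $L_m,H_m$ when $G$ is a history $D_m$ of $m$ logs. Write $L_{m,n},H_{m,n}$ when it also includes $n$ further records. All are non-increasing in each index. It remains to bound $L_M-V$.

### 3.3 Few Actions: Proof of (i)

**A variance bound from the slope of the learning curve.** Fix $m$ and $n\ge N$. Draw $D_m$ and $n+2$ further records, and apply $T$ to the logs of the first $N$ records. Let $G_i$ consist of $D_m$ and all records except the $i$-th. Let $S_i$ be $S_{G_i}$ evaluated at $o_i$.

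By Lemma 1,
$$N\,\mathbb E[T-\Delta\mid P,G_1,o_1]=S_1+(g_{f_{G_1}}-g)(x_1,a_1)+\sum_{j=2}^N(\tau(r_j)-\Delta).$$
The second term is orthogonal to $S_1$ by Lemma 2. So is the third, since $\mathbb E[S_1\mid P,G_1]=0$. By symmetry,
$$\mathbb E\Big[(T-\Delta)\sum_{i\le N}S_i\Big]=L_{m,n+1}. \tag{2}$$

Define $S_1^\circ,S_2^\circ$ like $S_1,S_2$, but with both records 1 and 2 withheld from the model. For $i=1,2$, both $S_i$ and $S_i^\circ$ have mean zero given $P$ and all data outside unit $i$. Hence
$$\mathbb E[S_1^\circ S_2]=\mathbb E[S_1S_2^\circ]=\mathbb E[S_1^\circ S_2^\circ]=0.$$
Cauchy–Schwarz and Lemma 2 now give
$$\mathbb E[S_1S_2]=\mathbb E[(S_1-S_1^\circ)(S_2-S_2^\circ)]\le L_{m,n}-L_{m,n+1}. \tag{3}$$

Expanding $\mathbb E(T-\Delta-N^{-1}\sum_{i\le N}S_i)^2\ge0$ with (2) and (3) yields
$$V\ge L_{m,n+1}-N(L_{m,n}-L_{m,n+1}).$$
Average over $n=N,\dots,2N-1$, and use monotonicity and Lemma 2:
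$$V\ge2L_{m,2N}-L_m\ge L_m-W^2(H_m-H_{m,2N}). \tag{4}$$

**The value of the unobserved rewards.** Draw an action for each of the $2N$ records. This splits them into $2N$ logs $F$ and a list $Y$ of at most $2N(K-1)$ unobserved rewards. With $o_{m+1}$ the next log of the history,
$$H_m-H_{m,2N}\le(H_m-H_{m+2N})+I(o_{m+1};Y\mid D_m,F).$$
Sum over $m=0,\dots,M-1$. The first terms total at most $2N\ln q$, since each decrement of $H_m$ is counted at most $2N$ times. By the chain rule, the mutual informations total at most the entropy of $Y$, which is at most $2N(K-1)\ln q$.

Some $m<M$ therefore has $H_m-H_{m,2N}\le2KN\ln q/M$. Substituting into (4) and using $L_m\ge L_M$ proves (i). ∎

### 3.4 Any Number of Actions: Proof of (ii)

We shift the treatment effect by redrawing about $\sqrt N$ rewards from the learner's own predictions. Each redrawn reward contributes relative entropy of order $N/M$, so the redrawing cannot be detected when $M\gg N^{3/2}$.

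Put $\rho=N^{3/2}\ln q/M$ and $\omega=W+1$. Since $|s_f|\le\omega$, we may assume $\rho\le1$. The constant $c$ depends only on $W,C$ and may change between lines. Telescoping as above gives an $m\in[M/2,M]$ with
$$H_m-H_{m+2N}\le4N\ln q/M=4\rho/\sqrt N. \tag{5}$$

Write $D=D_m$, $f=f_D$, $s=s_f$ and $L=L_m$. Let $\xi$ be the IPS estimate from $D$, so that $\mathbb E(\xi-\Delta)^2\le2W^2/M$.

**Two perturbations.** Given $(P,D)$, let $R$ be the law of a log from $P$ whose reward is redrawn from the posterior predictive law of $y$ given $(x,a,D)$. After averaging over $P$, a redrawn log and an original log have the same joint law with $D$. In particular,
$$\mathbb E[Rs]=\mathbb E\Delta,\qquad\mathbb E[Rs^2]=L+\mathbb E\Delta^2. \tag{6}$$

For $t\in(0,1]$, set $\epsilon=t/\sqrt N$, $\theta=\epsilon/(2\omega)$ and $h=(1+s/\omega)/2\in[0,1]$. Define
$$Q_1=(1-\epsilon Ph)P+\epsilon\,hP=\big(1+\theta(s-\Delta)\big)P,\qquad Q_2=(1-\epsilon Rh)P+\epsilon\,hR.$$
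Here $Ph$ and $Rh$ are expectations, whilst $hP$ and $hR$ are measures with density $h$.

**$Q_2$ shifts the effect.** Under $R$, the mean of $h$ given $(x,a)$ is $(1+\tau_f(x)/\omega)/2$, which does not depend on $a$. Actions under $Q_2$ therefore still follow $\pi_0$, so $Q_2$ is an environment. It mixes $P$ with another environment of weight at most $\epsilon$, so $|\Delta(Q_2)-\Delta|\le2\epsilon$. Moreover,
$$\Delta(Q_2)-\Delta=Q_2s-Ps=\tfrac\epsilon2(Rs-\Delta)+\theta\,(Rs^2-\Delta\,Rs).$$
Use (6) and $\Delta-Rs=P[w(y-f)]$. Since $w(y-f)$ is orthogonal to $\xi$,
$$\mathbb E[\Delta(Q_2)-\Delta]=\theta\big(L+\mathbb E[(\Delta-\xi)\,w(y-f)]\big)\ge\theta\big(L-W^2\sqrt{2/M}\big). \tag{7}$$

**$Q_1$ and $Q_2$ are hard to distinguish.** Draw logs $o_i,o_i'$ from $P$ for $i\le N$, and flag each index independently with probability $\epsilon$. For an unflagged index, output $o_i$. For a flagged index, output $o_i$ with probability $h(o_i)$, and $o_i'$ otherwise. Given $(P,D)$, the outputs have law $Q_1^N$. If we first redraw the reward of each flagged $o_i$, they have law $Q_2^N$.

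Fix the flagged set $B$. Compare the joint laws of $D$ and the $2N$ logs before and after redrawing, with $P$ averaged out. They differ only in the conditional law of the flagged rewards $y_B$. The relative entropy of the first with respect to the second is
$$|B|H_m-H(y_B\mid\text{all other data})\le|B|(H_m-H_{m+2N}),$$
by the chain rule and because conditioning reduces entropy.

As $\mathbb E|B|=t\sqrt N$, (5) bounds the average by $4t\rho$. By Pinsker's inequality and data processing, the two joint laws of $D$ and the outputs are within total variation distance $\sqrt{2t\rho}$.

**Comparing expectations.** Let $U=\sqrt N(T-\xi)$, and let $U_\lambda$ be $U$ clipped to $[-\lambda,\lambda]$. For $Q\in\{P,Q_2\}$, the variance assumption gives
$$\mathbb E\,\mathbb E_QU^2\le C+8t^2+4W^2N/M\le c.$$
Since $|U-U_\lambda|\le U^2/\lambda$, clipping changes either averaged mean by at most $c/\lambda$. Unbiasedness and the total variation bound imply
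$$\sqrt N\,\mathbb E[\Delta(Q_2)-\Delta]\le\frac c\lambda+2\lambda\sqrt{2t\rho}+\mathbb E\big[\mathbb E_{Q_1}U_\lambda-\mathbb E_PU_\lambda\big]. \tag{8}$$

Given $(P,D)$, clipping does not increase variance, and
$$\chi^2(Q_1^N\,\|\,P^N)=(1+\theta^2v_P(f))^N-1\le\frac{t^2v_P(f)}{4\omega^2}\,e^{t^2/4}.$$
Two applications of Cauchy–Schwarz bound the last term of (8) by
$$\frac{t}{2\omega}e^{t^2/8}\sqrt{VL}\le\frac t{2\omega}\Big(\frac{V+L}2+ct^2\Big).$$

Combine this with (7) and (8), and choose $\lambda=(t\rho)^{-1/4}$:
$$L-V\le c\,\big(t^2+\rho^{1/4}t^{-3/4}+M^{-1/2}\big).$$
Take $t=\rho^{1/11}$. Since $1/M\le\rho/\ln2$ and $L_M\le L$, this proves (ii). ∎

### 3.5 Frequent Zero Rewards: Proof of (iii)

Here the learner is explicit: it queries $T$ on logs with a zero reward. Let $\bar T(o)$ be the average of $T(o,\cdot)$ over all $(N-1)$-subsets of the history, and set
$$\hat g(x,a)=-N\Big(\bar T(x,a,0)-\sum_{a'}\pi_0(a'|x)\bar T(x,a',0)\Big).$$
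For each $x$, choose $\hat f(x,\cdot)$ with values in $[0,1]$ to minimise $\sum_a\pi_0(a|x)(g_f-\hat g)^2(x,a)$.

Fix $P\in\mathcal P_\eta$. Averaging Lemma 1 over the records gives a centred $g_P$ with
$$N\,\mathbb E_P\bar T(o)=wy-g_P(x,a)+(N-1)\Delta.$$
Hence $\mathbb E_P\hat g=g_P$. The function $g_{\hat f}$ is the projection of $\hat g$ onto a convex set containing $g_\mu$, so it is at least as close to $g_\mu$ as $\hat g$ is. By (1),
$$\mathbb E_Pv_P(\hat f)\le\mathrm{Var}_P(wy-g_P)+\mathbb E_PP(\hat g-g_P)^2. \tag{9}$$

Let $T=\sum_{B\subseteq[N]}T_{|B|}(o_B)$ be the Hoeffding decomposition under $P$, in which each $T_j$ with $j\ge1$ has mean zero in each argument. Put $V_j=\binom Nj\mathbb E_PT_j^2$, so that $\mathrm{Var}_PT=\sum_{j\ge1}V_j$. As $NT_1=wy-g_P-\Delta$, the first term of (9) equals $NV_1$.

Up to a term that does not depend on $o$, we have $\bar T(o)=T_1(o)+e(o)$, where
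$$e(o)=\sum_{j=2}^N\frac{\binom{N-1}{j-1}}{\binom M{j-1}}\sum_{B\subseteq[M],\,|B|=j-1}T_j(o,o_B)$$
and $o_B$ now denotes logs of the history. The summands are orthogonal, so
$$\mathbb E_PPe^2=\sum_{j\ge2}\frac{\binom{N-1}{j-1}}{\binom M{j-1}}\,\frac jN\,V_j\le\frac1N\sum_{j\ge2}j\Big(\frac\eta2\Big)^{j-1}V_j\le\frac\eta N\sum_{j\ge2}V_j.$$

Finally, $\hat g-g_P$ is obtained by centring $-Ne(x,a,0)$. Centring cannot increase a second moment, and $P[e(x,a,0)^2]\le Pe^2/\eta$. The second term of (9) is therefore at most $N\sum_{j\ge2}V_j$. Adding the two terms proves (iii). ∎

## 4 Variance Reduction Without Prediction

We now show that none of the three training sizes can be lowered in order. The example also allows DR to learn from the experiment itself. A *cross-fitted DR estimator* is any average $N^{-1}\sum_is_{f_i}(o_i)$, where each model $f_i$ takes values in $[0,1]$ and may depend on the history and on all logs except $o_i$. This includes leave-one-out fitting and action-aware models.

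**Theorem 2.** *Let $\kappa=\min\{K,\sqrt N,1/\eta\}$, and suppose that*
$$\gamma:=\Big(\frac{M+N}{N\kappa}\Big)^{1/4}\le\frac12.$$
*There is a balanced A/B-test with at most $K$ content-level actions, $W=2$ and binary rewards, together with an unbiased estimator $T$ and a finite family $\mathcal F\subset\mathcal P_\eta$, such that:*

*(a) $N\,\mathrm{Var}_P(T)\le1+32\gamma$ in every environment;*

*(b) $N\,\mathrm{Var}_P(T)\le8\gamma$ for every $P\in\mathcal F$;*

*(c) every cross-fitted DR estimator has variance at least $(1-8\gamma)/N$ for some $P\in\mathcal F$.*

For comparison, IPS with the optimal baseline, the off-policy form of Difference-in-Means, has worst-case variance $1/N$ in this test.

**The experiment.** Take $J=\lfloor\gamma N\rfloor$ contexts and $k=\lfloor\gamma^2\kappa\rfloor$ items. Since $\gamma N\ge\gamma^2\kappa\ge\gamma^{-2}\ge4$, both are positive, and
$$2k\le K,\qquad Jk\ge\gamma^3N\kappa/4=(M+N)/(4\gamma). \tag{10}$$

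An action $(j,\sigma)$ shows item $j$ in presentation $\sigma\in\{+1,-1\}$. Both policies choose an item uniformly, with $\pi$ using $\sigma=+1$ and $\pi'$ using $\sigma=-1$. The logging policy is their equal mixture, so $w=2\sigma$.

Write $\tau=\tau_\mu$ and $u_i=w_i(y_i-\tfrac12)$. Then $u_i^2=1$ and $\mathbb E_P[u_i\mid x_i]=\tau(x_i)$.

The family $\mathcal F$ has uniform contexts and mean rewards
$$\mu(x,j,\sigma)=\eta+(1-2\eta)b_{x,j},$$
with one member for each array of bits $b_{x,j}$. As $\eta\le1/\kappa\le1/16$, it lies in $\mathcal P_\eta$.

**The estimator.** Pair logs that share a context, in order of arrival. At most $J$ logs remain unpaired. For a pair with context $x$, put
$$\Gamma=k\,\mathbf 1\{j=j'\}(\sigma-\sigma')(y-y').$$
Its mean given the contexts is $k^{-1}\sum_j(\mu(x,j,+1)-\mu(x,j,-1))=\tau(x)$. Call the pair *discordant* if $\Gamma\ne0$, in which case $\Gamma^2=4k^2$. Then proceed as follows:

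1. Place each pair in a pilot independently with probability $\gamma$. The pilot *passes* if it contains at most $z=\gamma^2N/k^2$ discordant pairs.
2. Each unpaired log and each pilot log contributes $u_i$.
3. Each remaining pair contributes $2\Gamma$ if the pilot passes, and $u_i+u_{i'}$ otherwise.

Let $T$ be the sum of the contributions, divided by $N$.

**Unbiasedness.** Condition on the contexts, the choice of pilot pairs, and their logs. Either contribution in step 3 then has mean $2\tau(x)$. Thus $\mathbb E_P[T\mid x_1,\dots,x_N]=N^{-1}\sum_i\tau(x_i)$, and $T$ is unbiased in every environment.

Let $\Lambda$ be the expected number of discordant pairs given the contexts, and let $\mathcal I$ index the logs that contribute $u_i$. The same conditioning shows that the contributions, less their conditional means, are uncorrelated. Therefore
$$N\,\mathrm{Var}_PT\le\mathrm{Var}_P\,\tau(x)+\frac1N\,\mathbb E_P\sum_{i\in\mathcal I}\big(1-\tau(x_i)^2\big)+\frac{16k^2}N\,\mathbb E_P[\Lambda\mathbf 1\{\text{pass}\}]. \tag{11}$$

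**Proof of (a).** The first two terms of (11) total at most $1$. Given the contexts, the number of discordant pilot pairs is a sum of independent Bernoulli variables, and its mean is $\gamma\Lambda$.

If $\gamma\Lambda\le2z$, then $16k^2\Lambda/N\le32\gamma$. Otherwise, Chebyshev's inequality bounds the probability of passing by $4/(\gamma\Lambda)$. The conditional contribution to the last term is then at most $64k^2/(\gamma N)\le64\gamma^3\le32\gamma$, using $k\le\gamma^2\sqrt N$. ∎

**Proof of (b).** Let $d(x)$ be the probability that independent rewards for the two presentations of a uniformly chosen item differ in context $x$. Put $d=P[d(x)]$.

We have $|\tau(x)|\le d(x)\le1$, so $\mathrm{Var}_P\,\tau(x)\le d$. A pair with context $x$ is discordant with probability $d(x)/(2k)$, so $\mathbb E_P\Lambda\le Nd/(4k)$. By Markov's inequality, the pilot fails with probability at most $kd/(4\gamma)$. The unpaired and pilot logs number at most $2\gamma N$ in expectation. In every environment, (11) therefore gives
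$$N\,\mathrm{Var}_PT\le d+2\gamma+\frac{kd}{4\gamma}+4kd\le\gamma(2+3\kappa d). \tag{12}$$
On $\mathcal F$, we have $d=2\eta(1-\eta)\le2/\kappa$. ∎

**Proof of (c).** Draw the bits independently and uniformly, and let $\mathbb E$ include this draw. Every member of $\mathcal F$ has $\tau\equiv0$ and $\Delta=0$. Let $Z=N^{-1}\sum_is_{f_i}(o_i)$ and $\bar u=N^{-1}\sum_iu_i$, so that $\mathbb E\bar u^2=1/N$.

Given $P$ and all data except $o_i$, the score $s_{f_i}(o_i)$ has mean zero. It is therefore orthogonal to $u_l$ for $l\ne i$. Also, $u_i$ has mean zero given these variables and $x_i$, so it is orthogonal to $\tau_{f_i}(x_i)$. Hence
$$\mathbb E[s_{f_i}(o_i)u_i]=1-4\,\mathbb E\big[(f_i(x_i,a_i)-\tfrac12)(y_i-\tfrac12)\big].$$

Unless the cell $(x_i,j_i)$ occurs in the history or in another log, $y_i$ is a fair coin given those data and $(x_i,a_i)$. By (10), the cell occurs there with probability at most $(M+N)/(Jk)\le4\gamma$. The product inside the expectation is at most $1/4$ in absolute value, so $\mathbb E[Z\bar u]\ge(1-4\gamma)/N$. Consequently,
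$$\mathbb E\,\mathrm{Var}_PZ=\mathbb EZ^2\ge2\,\mathbb E[Z\bar u]-\mathbb E\bar u^2\ge(1-8\gamma)/N.$$
Some member of $\mathcal F$ attains at least this average. ∎

**A Note on Non-Zero Effects.** The gain is not confined to $\Delta=0$. Changing the treated rewards in a fraction $\zeta$ of the cells raises $d$ by at most $\zeta$. By (12), the variance remains $O(\gamma/N)$ for $\zeta=O(1/\kappa)$. This range includes effects of order $N^{-1/2}$, where variance determines statistical power.

**The threshold.** Theorems 1 and 2 combine as follows.

**Corollary.** *Fix $W\ge2$ and $C>1$, and take binary rewards. Let $K$, $\eta$ and $M$ depend on $N\to\infty$.*

- *If $M/(N\kappa)\to\infty$, every unbiased estimator $T$ with worst-case variance at most $C/N$ admits a learner whose DR variance is at most $\mathrm{Var}_P(T)+o(1/N)$, uniformly over $\mathcal P_\eta$.*
- *If $\kappa\to\infty$ and $M/(N\kappa)\to0$, there is a sequence of problems in which such an estimator has variance $o(1/N)$ on a subfamily of $\mathcal P_\eta$. On that subfamily, every cross-fitted DR estimator has worst-case variance at least $(1-o(1))/N$.*

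## 5 Conclusions & Outlook

The unification of variance reduction methods extends, in variance, to all unbiased estimators with worst-case variance $O(1/N)$. Its price is a training set of order $N\min\{K,\sqrt N,1/\eta\}$. For a two-arm test, and for metrics that are often zero, no such estimator can do much more than a reward model trained on a large constant multiple of the data. With many actions and nearly deterministic rewards, an estimator can verify that rewards agree long before it can predict them. This is worth up to a factor $\sqrt N$ in training data, and no more. The policy-level and content-level views of an experiment thus share their standard estimators, but differ in what else is possible.

The results have limits. Our learners use histories from the same environment and logging policy, and we make no claim about their computational cost. We have not determined the best error exponent in Theorem 1(ii), or whether the factors $\ln q$ are necessary. Parts (i) and (iii) rely on exact unbiasedness, and the threshold for estimators with a small bias remains open.
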